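# Randomized Shortest Path Interdiction with General Nondecreasing Costs: Structure and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shortest path interdiction with randomized strategies, a leader assigns a distribution over the arcs to each of $b$ interchangeable interdiction actions. The actions are drawn independently, and a follower takes a path of least expected cost. Holzmann and Smith (2021) obtained structural results for arc costs that are all convex or all concave in the number of interdictions. We allow any nonnegative, nondecreasing costs and ask how many different distributions the leader needs. If $k$ arcs have nonaffine costs, then $2^{k+1}-1$ distributions suffice for exact optimality, regardless of $b$ and the network, and $2^{k^{1-o(1)}}$ can be necessary. The upper bound is a multinomial counterpart of Hoeffding's extremal theorem for independent trials. For fixed $\epsilon>0$, a number of distributions linear in $k$ attains a $1-\epsilon$ fraction of the optimum. One distribution attains half of the optimum, and $k-1$ distributions cannot guarantee more. For costs given as rational tables, these results yield a fully polynomial approximation scheme for each fixed $k$ and a quasi-polynomial approximation scheme on series-parallel networks. They also show that the general problem is as approximable as deterministic unit-cost interdiction, up to a factor of $2+\epsilon$.

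**Keywords:** networks/graphs • interdiction • approximation algorithms • Poisson multinomial distributions

## 1. Introduction and Motivation

A shortest path interdiction problem is a game in which a leader lengthens arcs and a follower then crosses the network as cheaply as possible. Holzmann and Smith (2021) study a version with randomized strategies (SPIP-RS). Each interdiction action lands on a random arc, the cost of an arc depends on how many actions land there, and the follower sees only the probabilities.

Their structural results rest on Schur convexity. With convex costs, all actions may share one distribution. With concave costs, each arc is best served by as few fractional probabilities as possible. Many natural costs are of neither kind. A checkpoint may be useless until enough officers are present and gain little from further officers. For general costs, Holzmann and Smith offer a sampling-based integer program, and they leave open how the complexity depends on the number of nonlinear arcs, the shape of the costs, and the topology.

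We approach these questions by asking how many different distributions a good strategy must use. In a security application, this is the number of distinct patrol plans that must be issued. It turns out to be bounded independently of the size of the force, even when exact optimality is required.

Section 1.1 states the problem, Section 1.2 discusses earlier work, Section 1.3 collects tools, and Section 1.4 summarizes the results.

### 1.1. Problem Description and Formulation

Let $G=(\mathcal N,\mathcal A)$ be a directed network with $m$ arcs, possibly parallel, that contains an $s$–$t$ path. Each arc $a$ has a nondecreasing cost function $c_a:\{0,\dots,b\}\to\mathbb R_+$. In algorithmic statements, these functions are given as tables of rational numbers.

A *strategy* is a nonnegative $b\times m$ matrix $X$ whose rows sum to one. Action $h$ lands on arc $a$ with probability $x_{ha}$, independently of the other actions. Let $\tau_a$ count the actions on $a$, and write $F_a(X)=\mathrm E\,c_a(\tau_a)$. This expectation depends only on the column $\mathbf x_a$. It is symmetric in the entries of that column and affine in each of them. The SPIP-RS is

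$$z^*=\max_X z(X),\qquad z(X)=\min_{s\text{–}t\text{ paths }P}\ \sum_{a\in P}F_a(X).$$

The *types* of $X$ are its distinct rows. Strategies with at most $N$ types form a compact set, and $z_N$ denotes the best objective value in this set. Throughout, $k$ is an upper bound on the number of arcs whose cost function is not affine.

**Example 1.** Take three parallel arcs and $b=5$. An arc costs one if it receives at least two actions, and zero otherwise. Every deterministic strategy has value zero. The best single type is uniform and has value $131/243\approx0.539$. Now fix one action on each arc, and give the remaining two the distributions $(\phi,0,1-\phi)$ and $(0,\phi,1-\phi)$, where $\phi=(\sqrt5-1)/2$. These five types attain $\phi\approx0.618$.

### 1.2. Literature Review

Fulkerson and Harding (1977) solve continuous interdiction with linear delays by linear programming, which covers the SPIP-RS with $k=0$. The discrete deterministic problem (Israeli and Wood 2002) is NP-hard to approximate within any factor below two, even with unit interdiction costs (Khachiyan et al. 2008). Washburn and Wood (1995) and Bertsimas et al. (2016) study mixed interdiction strategies. Requiring independence among the actions makes the SPIP-RS a team-maxmin problem in the sense of von Stengel and Koller (1997).

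Holzmann and Smith (2021) prove NP-hardness for convex costs, and strong NP-hardness for concave costs on parallel arcs. They give a branch-and-bound method for the first case and a $(1-1/e)$-approximation for the second. We know of no earlier structural theorem or relative approximation guarantee for the SPIP-RS with general costs.

The closest mathematical antecedent is Hoeffding (1956). He shows that, for Bernoulli trials with a prescribed mean, an expectation is maximized using at most one fractional success probability. Our exact analysis borrows his device of freezing all but two trials. Riener and Schabert (2022) extend this kind of result to several constraints on one vector of parameters. Our problem instead has many columns, each with its own nonlinear requirement, coupled by the row sums. Görlach et al. (2016) bound the number of distinct rows at optima of multisymmetric polynomials. Their bounds depend on the degree, which here can be $b$.

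Daskalakis and Papadimitriou (2008) and Diakonikolas et al. (2016) approximate sums of independent categorical trials in total variation. This gives additive approximation schemes for minimax problems with bounded payoffs and a fixed number of outcomes. The latter paper also approximates such sums using few distinct trials. Additive estimates do not give relative guarantees for the SPIP-RS, because a rare event can supply nearly all of an arc's expected cost.

### 1.3. Preliminaries

For $\mathbf x\in[0,1]^b$, let $\tau$ be a sum of independent Bernoulli variables with these parameters. Define $T_j(\mathbf x)=\mathrm P(\tau\ge j)$ and $V(\mathbf x)=\sum_hx_h(1-x_h)$. Then

$$F_a(X)=c_a(0)+\sum_{j=1}^b\bigl(c_a(j)-c_a(j-1)\bigr)T_j(\mathbf x_a).\tag{1}$$

All coefficients are nonnegative. Preserving a fraction $\rho\le1$ of every tail therefore preserves that fraction of the expected cost.

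We write $\mathbf x'\prec\mathbf x$ if $\mathbf x'$ is majorized by $\mathbf x$. Equivalently, $\mathbf x'$ is obtained from $\mathbf x$, up to order, by finitely many *transfers*. A transfer replaces two entries by two numbers that lie between them and have the same sum (Marshall and Olkin 1979). We use four known facts.

- **(P1)** The probabilities and the tails of $\tau$ form log-concave sequences without internal zeros. Every mode is within one of the mean (Darroch 1964).
- **(P2)** $\mathrm P(\tau\ge\lfloor\mathrm E\tau\rfloor)\ge1/2$ (Jogdeo and Samuels 1968).
- **(P3)** For any function $g$ and any fixed value of $\sum_hx_h$, some maximizer of $\mathrm E g(\tau)$ has all of its fractional entries equal (Hoeffding 1956).
- **(P4)** If $g$ is convex, a transfer does not decrease $\mathrm E g(\tau)$ (see Holzmann and Smith 2021, Lemma 1).

Given a strategy, we *pool* its affine arcs by replacing their columns with their sum and giving the new column the cost function $c(\tau)=\tau$. The pooled matrix has at most $k+1$ columns.

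**Lemma 1.** *Let $\rho\in(0,1]$. Suppose that each column of a row-stochastic matrix $Y$ has at least $\rho$ times the expected cost of the corresponding column of the pooled version of $X$. Then some strategy $X'$ with no more types than $Y$ satisfies $F_a(X')\ge\rho F_a(X)$ for all $a$.*

**Proof.** Divide the pooled column of $Y$ among the affine arcs in proportion to their column sums in $X$. If these sums are all zero, use any fixed proportions. Each affine arc keeps at least a $\rho$ fraction of its column sum. Its expected cost is an affine function of that sum with nonnegative coefficients. □

**Lemma 2.** *Let $\epsilon\in(0,1)$. If row-stochastic matrices satisfy $X'\ge(1-\epsilon/b)X$ entrywise, then $F_a(X')\ge(1-\epsilon)F_a(X)$ for all $a$. Moreover, for every probability vector $\mathbf p\in\mathbb R^r$ and integer $M\ge rb/\epsilon$, some probability vector $\mathbf p'\ge(1-\epsilon/b)\mathbf p$ has entries that are multiples of $1/M$.*

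**Proof.** Every joint outcome of the actions keeps at least a fraction $(1-\epsilon/b)^b\ge1-\epsilon$ of its probability, and costs are nonnegative. For the second claim, round each entry of $(1-\epsilon/b)\mathbf p$ up to a multiple of $1/M$. The sum is at most one, and the remainder can be added to any entry. □

### 1.4. Contribution and Overview

Table 1 gives our structural results.

**Table 1.** Infimum of $z_N/z^*$ over Instances with at Most $k$ Nonaffine Arcs

| Number of types $N$ | Infimum | Result |
|---|---|---|
| $1\le N\le k-1$ | exactly $1/2$ | Theorem 3 |
| $N\ge C(\epsilon)(k+1)$ | at least $1-\epsilon$ | Theorem 4 |
| $N<2^{ck/(\log k\log\log k)}$, $k$ large | less than $1$ | Theorem 2 |
| $N\ge2^{k+1}-1$ | exactly $1$ | Theorem 1 |

*Note.* Here $c>0$ is an absolute constant, and $C(\epsilon)$ depends only on $\epsilon$.

Section 2 proves the two results on exact optimality, and Section 3 proves the two approximate results. Section 4 derives algorithms for networks with few nonaffine arcs, for series-parallel networks, and for general networks. Section 5 lists the remaining questions.

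## 2. The Exact Case

We bound the number of types in Section 2.1 and show in Section 2.2 that the bound cannot be made much smaller.

### 2.1. Upper Bound on the Number of Types

In this subsection, $X$ ranges over row-stochastic $b\times r$ matrices, and $c_1,\dots,c_r$ may be any real-valued functions.

Moving two rows along the line that joins them provides only two degrees of freedom, whereas $r$ expectations must be preserved. The next lemma rests on the observation that, at an optimum, these $r$ conditions collapse to a single equation.

**Lemma 3.** *Let $U:\mathbb R^r\to\mathbb R$ be continuously differentiable with positive partial derivatives. Among the maximizers of $U(F_1(X),\dots,F_r(X))$, choose one with the fewest positive entries. Then any two of its rows that have the same support are equal.*

**Proof.** Suppose that the chosen matrix $X$ has rows $\mathbf p\ne\mathbf q$ with common support $S$, and let $\mathbf d=\mathbf p-\mathbf q$. Freeze the other rows. If the two rows have entries $u$ and $v$ in column $a$, then

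$$F_a=\alpha_a+\beta_a(u+v)+\gamma_auv$$

for some constants $\alpha_a,\beta_a,\gamma_a$.

Let $\lambda_a>0$ be the $a$th partial derivative of $U$ at the optimum. Within either row, probability can be moved in both directions between any two columns of $S$. Hence there are numbers $\mu$ and $\mu'$ such that

$$\lambda_a(\beta_a+\gamma_aq_a)=\mu,\qquad\lambda_a(\beta_a+\gamma_ap_a)=\mu'\qquad\forall a\in S.\tag{2}$$

Subtracting gives $\lambda_a\gamma_ad_a=\mu'-\mu$ for all $a\in S$.

The set $I=\{\sigma:\mathbf q+\sigma\mathbf d\ge\mathbf 0\}$ is a compact interval containing $0$ and $1$. For $\sigma\in I$, the vector $\mathbf q+\sigma\mathbf d$ is a distribution supported within $S$. At either endpoint of $I$, its support is a proper subset of $S$.

For $(\sigma,\sigma')\in I^2$, form $X(\sigma,\sigma')$ by replacing the two rows with $\mathbf q+\sigma\mathbf d$ and $\mathbf q+\sigma'\mathbf d$. Thus $X(1,0)=X$. Expanding and applying (2), we obtain

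$$\begin{aligned}F_a(X(\sigma,\sigma'))-F_a(X)&=d_a\bigl[(\beta_a+\gamma_aq_a)(\sigma+\sigma'-1)+\gamma_ad_a\sigma\sigma'\bigr]\\&=\frac{d_a}{\lambda_a}L(\sigma,\sigma'),\end{aligned}\tag{3}$$

where

$$L(\sigma,\sigma')=\mu(\sigma+\sigma'-1)+(\mu'-\mu)\sigma\sigma'$$

does not depend on $a$. Equation (3) also holds for $a\notin S$, where $d_a=0$.

The function $L$ is affine in each argument, so its minimum and maximum on $I^2$ occur at corners. Because $L(1,0)=0$, the minimum is nonpositive and the maximum is nonnegative. The boundary of the square is connected, so $L$ vanishes at some boundary point. By (3), the matrix at that point has the same expectations as $X$. It also has fewer positive entries, which is a contradiction. □

**Theorem 1.** *For any real-valued $c_1,\dots,c_r$ and any row-stochastic $b\times r$ matrix $X$, there is a row-stochastic $X'$ with at most $2^r-1$ types such that $F_a(X')\ge F_a(X)$ for every $a$. Consequently, every SPIP-RS instance with at most $k$ nonaffine arcs has an optimal strategy with at most $2^{k+1}-1$ types.*

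**Proof.** For $K=1,2,\dots$, apply Lemma 3 to

$$U_K(\mathbf y)=-\sum_{a=1}^r\exp\bigl(-K(y_a-F_a(X))\bigr).$$

The resulting maximizer $X^K$ has at most one type for each nonempty support. Its objective is at least that of $X$, which is $-r$. Therefore $F_a(X^K)\ge F_a(X)-(\ln r)/K$ for every $a$. Any limit point of the matrices $X^K$ serves as $X'$.

For the second statement, apply the first to the pooled version of an optimal strategy and use Lemma 1 with $\rho=1$. □

### 2.2. Lower Bound on the Number of Types

We now construct instances in which no two actions can share a distribution. The first step allows us to work with prescribed column sums and an objective that is additive over the entries.

**Lemma 4.** *Let $\psi_1,\dots,\psi_m$ be polynomials of degree at most three, and let $\mathbf t\ge\mathbf0$ sum to $b$. Suppose that every minimizer of $\Psi(X)=\sum_{h,a}\psi_a(x_{ha})$ over strategies with column sums $\mathbf t$ has $b$ types. Then some SPIP-RS instance on $m$ parallel arcs, with increasing polynomial costs of degree at most three, has $b$ types in every optimal strategy.*

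**Proof.** Write $e_j=\mathrm E\binom{\tau_a}{j}$, which is the $j$th elementary symmetric polynomial of $\mathbf x_a$. When the column sum is $t_a$,

$$\sum_hx_{ha}^2=t_a^2-2e_2,\qquad\sum_hx_{ha}^3=t_a^3-3t_ae_2+3e_3.$$

Fix a minimizer $X^*$. These identities give polynomials $g_a$ of degree at most three such that

$$\mathrm Eg_a(\tau_a)=\sum_h\bigl(\psi_a(x^*_{ha})-\psi_a(x_{ha})\bigr)$$

whenever column $a$ sums to $t_a$. Set

$$c_a(\tau)=b+1+\tau-t_a+\delta g_a(\tau).$$

For small $\delta>0$, these costs are positive and increasing on $\{0,\dots,b\}$, and $z(X^*)=b+1$. Every optimal strategy therefore satisfies

$$\sum_hx_{ha}-t_a+\delta\,\mathrm Eg_a(\tau_a)\ge0\qquad\forall a.\tag{4}$$

Summing over $a$ gives $\sum_a\mathrm Eg_a(\tau_a)\ge0$.

Suppose that optimal strategies with fewer than $b$ types exist along a sequence $\delta\to0$. A limit point $X$ also has fewer than $b$ types. By (4), its column sums are at least $\mathbf t$, and hence equal to $\mathbf t$. The summed inequality then says that $\Psi(X)\le\Psi(X^*)$, contrary to the hypothesis. □

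The second step encodes integer squaring in one linear equation, using the standard translation of circuits into subset sum.

**Lemma 5.** *For all large $n$, there exist $m=O(n\log n\log\log n)$, positive vectors $\boldsymbol\nu,\mathbf A\in\mathbb Q^m$, and a vector $\mathbf B\in\mathbb Z^m$ with the following properties. Every member of $\mathcal B=\{\boldsymbol\beta\in\{0,1\}^m:\boldsymbol\nu\cdot\boldsymbol\beta=1\}$ satisfies*

$$\beta_1+\beta_2=1,\qquad\mathbf A\cdot\boldsymbol\beta=(\mathbf B\cdot\boldsymbol\beta)^2,$$

*and the values of $\mathbf B\cdot\boldsymbol\beta$ on $\mathcal B$ are exactly the integers in $[2^n,2^{n+1})$.*

**Proof.** Write $q=2^n+\sum_{i<n}2^iu_i$ with binary $u_i$. For any integer $0\le\ell<4^n$, a NAND circuit of size $O(n\log n\log\log n)$ computes the bits of $q^2-\ell$ (Schönhage and Strassen 1971). The size bound is uniform in $\ell$.

Introduce a binary variable for each input and each gate, and one more variable $w'$ for each gate $w$. Choose $\ell=O(n\log n\log\log n)$ larger than the resulting number of variables, and add unused variables until there are exactly $\ell$. Give every variable $u$ a complement $\bar u$, so that $m=2\ell$. Impose the equations

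$$u+\bar u=1\ \text{ for each variable},\qquad u+v+2w+\bar w'=3\ \text{ for each gate }w\text{ with inputs }u,v.$$

The gate equation can be satisfied exactly when $w=\mathrm{NAND}(u,v)$.

On binary vectors, every left-hand side lies between zero and five. Multiplying the equations by distinct powers of six and adding them thus gives one equivalent equation with positive coefficients. Dividing by its right-hand side defines $\boldsymbol\nu$.

Let coordinates 1 and 2 be a complementary pair. Define $\mathbf B\cdot\boldsymbol\beta=2^n(\beta_1+\beta_2)+\sum_i2^iu_i$. Define $\mathbf A\cdot\boldsymbol\beta$ as the sum of all coordinates plus the number represented by the output bits. On $\mathcal B$, these expressions equal $q$ and $\ell+(q^2-\ell)$, respectively. □

In the construction below, each row is forced to select an integer $q$, and the column sums fix the total of the reciprocals $1/q$. We choose this total to be a sum of reciprocals of distinct primes.

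**Theorem 2.** *There is a constant $c>0$ such that, for all large $k$, some SPIP-RS instance on at most $k$ parallel arcs has $b\ge2^{ck/(\log k\log\log k)}$ actions and $b$ types in every optimal strategy. Its costs are increasing polynomials of degree at most three.*

**Proof.** Take the largest $n$ for which Lemma 5 gives $m\le k$. Let $q_1,\dots,q_b$ be the primes in $[2^n,2^{n+1})$. Then $b=\Omega(2^n/n)$, which gives the stated bound. Choose $\boldsymbol\beta^h\in\mathcal B$ with $\mathbf B\cdot\boldsymbol\beta^h=q_h$. For small $\eta>0$, define

$$\nu_a^\eta=\nu_a-\eta B_a,\qquad\hat x_{ha}=\beta_a^h\Bigl(\nu_a^\eta+\frac{\eta A_a}{q_h}\Bigr),\qquad\psi_a(x)=\frac{x(x-\nu_a^\eta)^2}{\eta^2\nu_aA_a}.$$

Row $h$ of $\hat X$ is nonnegative and sums to $1-\eta q_h+\eta q_h=1$. Also,

$$\Psi(\hat X)\to\sum_h\frac{\mathbf A\cdot\boldsymbol\beta^h}{q_h^2}=b\qquad\text{as }\eta\to0.$$

By Lemma 4, it suffices to show that, for small $\eta$, every minimizer of $\Psi$ with the column sums of $\hat X$ has $b$ types.

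Suppose instead that minimizers $X^\eta$ with two equal rows exist along a sequence $\eta\to0$. Each term of $\Psi(X^\eta)$ is nonnegative and bounded. After passing to a subsequence, each entry $x^\eta_{ha}$ therefore converges to $\tilde\beta_a^h\nu_a$ for some $\tilde\beta_a^h\in\{0,1\}$. The same bound shows that $x^\eta_{ha}=O(\eta^2)$ if $\tilde\beta_a^h=0$, and that $x^\eta_{ha}=\nu_a^\eta+O(\eta)$ otherwise. Along a further subsequence, the limits

$$y_{ha}=\lim\frac{x^\eta_{ha}-\tilde\beta_a^h\nu_a^\eta}{\eta}$$

exist, and $y_{ha}=0$ whenever $\tilde\beta_a^h=0$.

The row sums imply first that $\tilde{\boldsymbol\beta}^h\in\mathcal B$, and then that $\sum_ay_{ha}=\tilde q_h$, where $\tilde q_h=\mathbf B\cdot\tilde{\boldsymbol\beta}^h$. The Cauchy–Schwarz inequality gives

$$\sum_a\frac{y_{ha}^2}{A_a}\ge\frac{\tilde q_h^2}{\mathbf A\cdot\tilde{\boldsymbol\beta}^h}=1\qquad\forall h.\tag{5}$$

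On the other hand, $\Psi(X^\eta)\le\Psi(\hat X)$ implies $\sum_{h,a}y_{ha}^2/A_a\le b$. Equality thus holds throughout (5), and so $y_{ha}=\tilde\beta_a^hA_a/\tilde q_h$.

Now compare the sums of column $a$ in $X^\eta$ and $\hat X$. Their limits give $\sum_h\tilde\beta_a^h=\sum_h\beta_a^h$. Canceling the terms in $\nu_a^\eta$, dividing by $\eta A_a$, and taking limits gives

$$\sum_h\frac{\tilde\beta_a^h}{\tilde q_h}=\sum_h\frac{\beta_a^h}{q_h}.$$

Adding these equations for $a=1,2$, we get $\sum_h1/\tilde q_h=\sum_h1/q_h$.

In lowest terms, the right-hand side has denominator $q_1\cdots q_b$. Each prime $q_i$ must therefore divide some $\tilde q_h$. Since $\tilde q_h<2^{n+1}\le2q_i$, it must equal that number. Hence $\tilde q_1,\dots,\tilde q_b$ are distinct. The rows of $X^\eta$ then have distinct limits, which is a contradiction. □

## 3. The Approximate Case

Far fewer types are needed if some loss is acceptable. Section 3.1 treats one type, and Section 3.2 treats linearly many. Both constructions preserve every tail probability up to a factor, so they do not depend on the cost functions.

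### 3.1. A Single Type

**Lemma 6.** *Let $\bar{\mathbf x}$ replace each entry of $\mathbf x\in[0,1]^b$ by the average entry. Then $T_j(\bar{\mathbf x})\ge T_j(\mathbf x)/2$ for $j=1,\dots,b$.*

**Proof.** Let $\mu=\sum_hx_h$. If $\mu\ge j$, use (P2). Otherwise, by (P3), we may assume that $\mathbf x$ maximizes $T_j$ for this sum and consists of $i$ ones, $n$ entries equal to $p\in(0,1)$, and zeros. We may also assume $T_j(\mathbf x)>0$. Then $j'=j-i$ satisfies $np<j'\le n$.

If $i\ge1$, moving mass from a one to an entry equal to $p$ changes $T_j$ at rate

$$\mathrm P(\mathrm{Bin}(n-1,p)=j'-1)-\mathrm P(\mathrm{Bin}(n,p)=j').$$

The second probability is $np/j'<1$ times the first, so this rate is positive. This contradicts maximality. Hence $i=0$ and $T_j(\mathbf x)=f_n(\mu)$, where

$$f_n(w)=\mathrm P(\mathrm{Bin}(n,w/n)\ge j).$$

The derivative $f_n'(w)$ is a positive multiple of $w^{j-1}(n-w)^{n-j}$. For $0<w<j$,

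$$\frac{d}{dw}\ln\frac{f_n'(w)}{f_b'(w)}=\frac{b-j}{b-w}-\frac{n-j}{n-w}\ge0.$$

Because $f_n(0)=f_b(0)=0$, the ratio $f_n/f_b$ is also nondecreasing on $(0,j]$. By (P2),

$$\frac{T_j(\mathbf x)}{T_j(\bar{\mathbf x})}=\frac{f_n(\mu)}{f_b(\mu)}\le\frac{f_n(j)}{f_b(j)}\le2.\qquad\square$$

**Theorem 3.** *Every SPIP-RS instance satisfies $z_1\ge z^*/2$. For every $k\ge2$ and $\epsilon>0$, some instance on $k$ parallel arcs satisfies $z_{k-1}\le(1/2+\epsilon)z^*$.*

**Proof.** For the first claim, average the rows of an optimal strategy and apply Lemma 6 and (1).

For the second, let $b=kJ$, and let each arc cost one if it receives at least $J$ actions and zero otherwise. Then $z^*=1$. Suppose that $X$ has at most $k-1$ types and $z(X)>1/2$. Applying (P2) to $b-\tau_a$ shows that every column sum exceeds $J-1$. Thus every column sum is within $k$ of $J$.

Each type has at most one entry above $1/2$, so some column has no such entry. The count on that arc has variance at least $(J-1)/2$. By the Berry–Esseen theorem, its expected cost is $1/2+O(k/\sqrt J)$. Take $J$ large. □

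### 3.2. Linearly Many Types

Transfers increase tails sufficiently far above the mean (Gleser 1975), but they can decrease the other tails. Approximately matching the variance is a standard way to control the additive error. The next lemma shows that majorization and variance together control the relative loss in every tail.

**Lemma 7.** *If $\mathbf x'\prec\mathbf x$ and $V(\mathbf x')\le(1+\eta)V(\mathbf x)$, where $0<\eta<1/4$, then $T_j(\mathbf x')\ge(1-2\sqrt\eta)T_j(\mathbf x)$ for $j=1,\dots,b$.*

**Proof.** If $V(\mathbf x)=0$, both counts equal the same constant. Assume otherwise, and fix a sequence of transfers from $\mathbf x$ to $\mathbf x'$.

Consider a transfer on entries $u,v$. Let $\sigma$ be the sum of the other Bernoulli variables, and put $\pi_i=\mathrm P(\sigma=i)$. Then

$$T_j=\mathrm P(\sigma\ge j)+\pi_{j-1}(u+v)-(\pi_{j-1}-\pi_{j-2})uv.$$

The transfer raises $V$ by twice the increase in $uv$. It therefore lowers $T_j$ by $D/2$ times the increase in $V$, where $D=\pi_{j-1}-\pi_{j-2}$. Call the transfer *harmful* if $D>0$.

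We claim that $D\le2/V(\mathbf x)$. This is immediate if $V(\mathbf x)<1$. Otherwise, $W=\operatorname{Var}\sigma\ge V(\mathbf x)-1/2\ge V(\mathbf x)/2$. The characteristic function of $\sigma$ has modulus at most $\exp(-2W\sin^2(\omega/2))$, so Fourier inversion gives

$$|D|\le\frac1\pi\int_0^\pi\omega\,e^{-2W\omega^2/\pi^2}\,d\omega\le\frac{\pi}{4W}\le\frac2{V(\mathbf x)}.$$

Summing over the transfers yields $T_j(\mathbf x)\le T_j(\mathbf x')+\eta$. This proves the lemma when $T_j(\mathbf x')\ge\sqrt\eta/2$.

Now suppose $T_j(\mathbf x')<\sqrt\eta/2$. If no transfer is harmful, we are done. Otherwise, let $\mathbf y$ be the vector just after the last harmful transfer, so that $T_j(\mathbf y)\le T_j(\mathbf x')$.

For that transfer, $\sigma$ has a mode of at least $j-1$. By (P1) and (P2), $\mathrm P(\sigma\ge j-2)\ge1/2$. Since $\pi_{j-1}>\pi_{j-2}$, it follows that

$$T_{j-1}(\mathbf y)\ge\mathrm P(\sigma\ge j-1)\ge1/4.$$

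Log-concavity now gives $T_{i+1}(\mathbf y)\le2\sqrt\eta\,T_i(\mathbf y)$ for all $i\ge j$. Finally, $\sum_{i\ge j}T_i$ is the expectation of the convex function $\max\{\tau-j+1,0\}$. By (P4),

$$T_j(\mathbf x)\le\sum_{i\ge j}T_i(\mathbf x)\le\sum_{i\ge j}T_i(\mathbf y)\le\frac{T_j(\mathbf y)}{1-2\sqrt\eta}\le\frac{T_j(\mathbf x')}{1-2\sqrt\eta}.\qquad\square$$

We apply this lemma after putting groups of rows into a standard form. Fix an integer $R\ge2$. A *block* has at most $R$ positive *slot sizes* $v_i$, with $\sum_iv_i\le1$, and a *background distribution* $\mathbf p$ on the $r$ columns. Each of its rows has the form

$$\sum_iv_i\mathbf e_{a_i}+\Bigl(1-\sum_iv_i\Bigr)\mathbf p.$$

Here $\mathbf e_a$ is a unit vector, and the columns $a_i$ are distinct and may depend on the row.

Suppose the block has $n$ rows, and let $n_{ia}$ count those in which column $a$ occupies slot $i$. Then

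$$\sum_an_{ia}=n\quad\forall i,\qquad\sum_in_{ia}\le n\quad\forall a.\tag{6}$$

Given $n$ and the slot sizes, the numbers $n_{ia}$ and $p_a$ determine column $a$ up to order.

**Lemma 8.** *Any nonnegative integers satisfying (6) are realized by a block with at most $(R+1)r$ types, for any given slot sizes and background distribution.*

**Proof.** Form a bipartite multigraph with $n_{ia}$ edges between slot $i$ and column $a$. By König's edge-coloring theorem, some matching covers every vertex of degree $n$, including all slots.

Use this matching for successive rows, deleting its edges each time. Stop when an edge multiplicity reaches zero, or when the degree of an uncovered column equals the number of remaining rows. Conditions (6) hold for what remains, so we may repeat. The first event occurs at most $Rr$ times. The second occurs at most once per column, because that column is covered by every later matching. □

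To group the rows, consider a nondeterministic row with sorted entries $x_{(1)}\ge x_{(2)}\ge\cdots$, extended by zeros. Its *deficit* is $\delta=1-x_{(1)}$. Its *scale* is the power of two $\Delta$ with $\Delta\le\delta<2\Delta$. Put $\kappa=\Delta/R^2$ and $u_i=\kappa\lfloor x_{(i)}/\kappa\rfloor$. The row's *signature* is $(\Delta,u_1,\dots,u_{R+1})$.

We have $x_{(1)}\in(1-2\Delta,1-\Delta]$, and all other entries lie in $[0,2\Delta)$. Each scale therefore has at most $(2R^2)^{R+1}$ signatures.

**Lemma 9.** *Any set of rows with a common signature can be replaced by a block whose slot sizes are determined by that signature. On these rows, each new column $\mathbf x'$ and the corresponding old column $\mathbf x$ satisfy $\mathbf x'\prec\mathbf x$ and $V(\mathbf x')\le(1+6/R)V(\mathbf x)$.*

**Proof.** Set $v_i=0$ for $i>R$, and

$$v_i=v_{i+1}+\max\{u_i-u_{i+1}-\kappa,0\}\qquad(i=R,\dots,1).$$

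Split the $i$th largest entry of each row into its *slot part* $v_i$ and its *remainder* $x_{(i)}-v_i$.

Let $\theta_i=u_i-v_i$. For $i\le R+1$, the remainder lies in $[\theta_i,\theta_i+\kappa)$. For $i>R+1$, it lies in $[0,\theta_{R+1}+\kappa)$. Moreover, for $i\le R$ we have $0\le\theta_i-\theta_{i+1}\le\kappa$, and this difference equals $\kappa$ whenever $v_i>v_{i+1}$. Two conclusions follow.

First, of any two entries in these rows, one with a strictly larger slot part also has a larger remainder. Second, since $\theta_{R+1}\le x_{(R+1)}\le\delta/R$, every remainder $w$ in a row of deficit $\delta$ satisfies

$$0\le w\le\delta/R+(R+1)\kappa\le3\delta/R.\tag{7}$$

In each column, replace every remainder by the average remainder over these rows. The remainders in each row sum to $1-\sum_iv_i$, so the result is a block.

Fix a column, and write its entries as $x_h=v^h+w^h$ and $x_h'=v^h+\bar w$. By the first conclusion, we can order the rows so that both $v^h$ and $w^h$ are nonincreasing. Every initial partial sum of $\mathbf x$ is then at least that of $\mathbf x'$, and the totals agree. Thus $\mathbf x'\prec\mathbf x$.

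The deficit of row $h$ is at most $1-x_h$. Hence (7) gives

$$V(\mathbf x')-V(\mathbf x)=\sum_h\bigl(x_h^2-(x_h')^2\bigr)\le\sum_h\bigl(x_h^2-(v^h)^2\bigr)\le2\sum_hx_hw^h\le\frac6RV(\mathbf x).\qquad\square$$

**Theorem 4.** *For $\epsilon\in(0,1/2]$, there is a constant $C(\epsilon)=2^{O(\epsilon^{-2}\log(1/\epsilon))}$ with the following property. For every row-stochastic $b\times r$ matrix $X$, some row-stochastic $X'$ with at most $C(\epsilon)r$ types satisfies*

$$T_j(\mathbf x_a')\ge(1-\epsilon)T_j(\mathbf x_a)\qquad\forall a,j.$$

*Consequently, $z_N\ge(1-\epsilon)z^*$ whenever $N\ge C(\epsilon)(k+1)$.*

**Proof.** Let $R=\lceil24/\epsilon^2\rceil$. Group the rows of deficit less than $1/R$ by the column holding their largest entry, and average the rows within each group. This produces at most $r$ types.

Within a group, each new column is majorized by the old one. If the old entries are below $1/R$, the variance increases by at most $\sum_hx_h^2$. If they exceed $1-1/R$, it increases by at most $\sum_h(1-x_h)^2$. In either case, the increase is at most $2/R$ times the old variance of that column within the group.

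The other rows have at most $\log_2(2R)\le R$ scales. Apply Lemma 9 to each signature, and then realize each block as in Lemma 8. The latter step only permutes entries within columns. The total number of types is at most

$$r+R(2R^2)^{R+1}(R+1)r.$$

Majorization is preserved under concatenation, and variances add. Lemma 7 therefore applies to every full column with $\eta=6/R$, and $2\sqrt\eta\le\epsilon$. The final statement follows from (1) and Lemma 1. □

## 4. Algorithms for General SPIP-RS

We now convert Theorem 1, the block structure, and Theorem 3 into algorithms, in that order. Throughout, $\epsilon\in(0,1/2]$ is rational, and $b,m\ge2$.

### 4.1. Few Nonaffine Arcs

**Theorem 5.** *Fix $k\ge1$.*

*(i) On arbitrary networks with at most $k$ nonaffine arcs, the SPIP-RS has a fully polynomial-time approximation scheme.*

*(ii) If all but at most $k$ arcs have constant costs, then whether $z^*$ is at least a given rational number can be decided exactly in polynomial time.*

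**Proof.** (i) Let $M=\lceil(k+1)b/\epsilon\rceil$. Enumerate, up to row order, the pooled matrices that have at most $2^{k+1}-1$ types and entries that are multiples of $1/M$. There are $(kb/\epsilon)^{O(k2^k)}$ of them.

Each matrix fixes the expected costs $F_a$ of the nonaffine arcs and the sum $T$ of the pooled column. Let $\mathcal A_0$ be the set of affine arcs, and solve the linear program

$$\begin{aligned}\max\quad&d_s-d_t\\\text{s.t.}\quad&d_i-d_j\le F_a&&\forall a=(i,j)\notin\mathcal A_0,\\&d_i-d_j\le c_a(0)+(c_a(1)-c_a(0))t_a&&\forall a=(i,j)\in\mathcal A_0,\\&\textstyle\sum_{a\in\mathcal A_0}t_a=T,\qquad\mathbf t\ge\mathbf0.\end{aligned}$$

Dividing the pooled column in proportion to an optimal $\mathbf t$ gives a strategy with this objective value. By Theorem 1 and Lemmas 1 and 2, the best such strategy has value at least $(1-\epsilon)z^*$.

(ii) Let $\mathcal A_1$ be the set of nonconstant arcs, which we may assume is nonempty. By monotonicity, we may restrict all actions to $\mathcal A_1$. For $J\subseteq\mathcal A_1$, let $D_J$ be the $s$–$t$ distance when the arcs in $J$ are free and those in $\mathcal A_1\setminus J$ are deleted. Because costs are nonnegative,

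$$z(X)=\min_J\Bigl(D_J+\sum_{a\in J}F_a(X)\Bigr).$$

By Theorem 1, it suffices to consider $2^k-1$ types. Enumerate their multiplicities in at most $(b+1)^{2^k}$ ways. Each choice leaves a fixed number of polynomial inequalities of degree at most $b$ in at most $k2^k$ variables. Their coefficients can be computed in polynomial time. With a fixed number of variables, feasibility over the reals is decidable in time polynomial in the degree and the encoding length (Renegar 1992). □

### 4.2. Series-Parallel Networks

The SPIP-RS is strongly NP-hard on parallel arcs (Holzmann and Smith 2021). Blocks nevertheless permit an approximation scheme, because the arcs interact only through the sums in (6) and the background distributions.

**Theorem 6.** *On two-terminal series-parallel networks with terminals $s$ and $t$, a strategy of value at least $(1-3\epsilon)z^*$ can be found in time $(mb)^{K(\epsilon)\log b}$ times a polynomial in the input length, where $K(\epsilon)$ depends only on $\epsilon$.*

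**Proof.** Let $R=\lceil24/\epsilon^2\rceil$ and $M=\lceil mb/\epsilon\rceil$. Modify an optimal strategy in three steps.

1. Mix each row with the uniform distribution, giving the latter weight $\epsilon/b$. Every deficit becomes at least $\epsilon/(2b)$, so at most $\Lambda=(2R^2)^{R+1}\log_2(4b/\epsilon)$ signatures are possible.
2. Replace the rows of each signature by a block, using Lemma 9.
3. Round each background distribution to multiples of $1/M$, using Lemma 2.

By Lemmas 2 and 7, each step preserves a $1-\epsilon$ fraction of every expected cost. It thus suffices to optimize over strategies of the resulting form.

List the candidate signatures, discarding any whose slot sizes sum to more than one. Enumerate the number of rows in each block, with total $b$. For an arc $a$, an *allocation* specifies the integers $n_{ia}$ and $Mp_a$ in every block, subject to the inequality in (6). This is a vector with at most $(R+1)\Lambda$ coordinates in $\{0,\dots,M\}$, and it determines $F_a$.

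By Lemma 8, allocations for all arcs are jointly realizable exactly when, in every block, the counts for each slot sum to the number of rows and the numbers $Mp_a$ sum to $M$.

For each subnetwork in a series-parallel decomposition and each possible sum of its allocations, compute the largest attainable distance between its terminals. At a series composition, maximize the sum of the two values over all splits of the vector. At a parallel composition, maximize their minimum. The entry for the required totals at the root gives the best strategy.

The enumeration and the dynamic programs take $(M+1)^{O(R\Lambda)}$ steps, each of polynomial cost. □

### 4.3. General Networks

In the *unit-cost SPIP*, arc $a$ has a nonnegative length $\ell_a$ and delay $d_a$. The leader deterministically adds the delays of at most $\Gamma$ arcs so as to maximize the $s$–$t$ distance. A $\rho$-approximation runs in polynomial time and attains at least $\rho$ times the optimum. We allow $\rho\in[2^{-|\mathcal N|},1]$ to depend on the number of nodes.

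**Theorem 7.** *Consider any class of networks that is closed under adding parallel arcs.*

*(i) A $\rho$-approximation for the unit-cost SPIP on this class gives a $(1-\epsilon)\rho/2$-approximation for the SPIP-RS. The ratio improves to $(1-\epsilon)\rho$ if all costs are convex.*

*(ii) A $\rho$-approximation for the convex SPIP-RS on this class gives a $(1-\epsilon)\rho$-approximation for the unit-cost SPIP.*

**Proof.** (i) Let $M=\lceil mb/\epsilon\rceil$ and $f_a(p)=\mathrm E\,c_a(\mathrm{Bin}(b,p))$, which is nondecreasing in $p$. Replace arc $a$ by parallel copies $i=0,\dots,M$. Copy $i$ has length $f_a(i/M)$ and delay $f_a(1)-f_a(i/M)$. Set $\Gamma=M$.

If $i_a$ copies are interdicted, the cheapest copy costs at most $f_a(i_a/M)$. Equality holds when the first $i_a$ copies are chosen. Any deterministic solution therefore gives a single-type strategy that is at least as good: use probabilities $i_a/M$ and place any remaining probability anywhere.

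By Lemma 2, the deterministic optimum is at least $(1-\epsilon)z_1$. Finally, $z_1\ge z^*/2$ by Theorem 3, and $z_1=z^*$ for convex costs by (P4).

(ii) We use costs that jump only at $\tau=b$, as in the hardness proof of Holzmann and Smith (2021). Scale the data to integers. We may assume that $1\le\Gamma\le m$ and that the deterministic optimum $\mathrm{OPT}$ is at least one. Put $D=1+\sum_ad_a$ and

$$b=\bigl\lceil(\Gamma+1)\ln(2^{|\mathcal N|}D/\epsilon)\bigr\rceil.$$

Replace each arc by two parallel arcs. The first has constant cost $\ell_a+d_a$. The second costs $\ell_a$ for $\tau<b$ and $\ell_a+d_a\Gamma^b$ for $\tau=b$. These convex costs have polynomial encoding length. Distributing every action uniformly over the second copies of $\Gamma$ optimally chosen arcs shows that $z^*\ge\mathrm{OPT}$.

Given a strategy $X$, let $p_a$ be the average entry in the column of the second copy of $a$. Interdict the arcs with $p_a>1/(\Gamma+1)$, of which there are at most $\Gamma$. For every other arc, the arithmetic–geometric mean inequality bounds the expected cost of its second copy by

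$$\ell_a+d_a\Bigl(\frac{\Gamma}{\Gamma+1}\Bigr)^b.$$

The deterministic solution thus has value at least $z(X)-\epsilon2^{-|\mathcal N|}$. If $z(X)\ge\rho z^*$, this is at least $(1-\epsilon)\rho\,\mathrm{OPT}$. □

Part (ii) and the result of Khachiyan et al. (2008) rule out a polynomial-time approximation scheme for the unrestricted SPIP-RS unless $\mathrm P=\mathrm{NP}$. On series-parallel networks, dynamic programming over the budget solves the unit-cost SPIP exactly. There, part (i) gives a polynomial-time $(1-\epsilon)/2$-approximation for general costs and a fully polynomial scheme for convex costs.

## 5. Conclusion and Future Work

The number of distributions needed in the SPIP-RS is bounded in terms of the number $k$ of nonaffine arcs alone. One type secures half of the optimum, linearly many secure any fixed fraction below one, and $2^{k+1}-1$ secure the optimum itself. These guarantees hold arc by arc. They therefore extend to every objective that is nondecreasing and positively homogeneous in the expected arc costs, including minimum spanning trees, minimum-cost flows, and sums over several followers. They do rely on the actions being independent and interchangeable.

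Three questions remain. The first is whether exact optimality can require $2^{\Omega(k)}$ types, which would close the gap between Theorems 1 and 2. The second is whether $C(\epsilon)$ in Theorem 4 can be made polynomial in $1/\epsilon$. The third is whether the scheme of Theorem 6 can be made polynomial for fixed $\epsilon$. The exponents in Theorems 5 and 6 are large, and we have not tested these algorithms computationally.
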